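# AN EQUIVALENCE THEOREM FOR THE KERNEL REGRESSION ESTIMATE AT A SINGLE DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Do the modes of $L_1$ convergence of the kernel regression estimate agree for each individual distribution and bandwidth sequence? For continuous regular kernels and bounded responses, we show that they do if and only if a "kissing number" $\gamma$ of the kernel is finite. The $L_1$ error is then sub-Gaussian about its mean for every sample size, bandwidth and distribution, and its worst-case variance is of the exact order $\min(1,\gamma/n)$. Radially decreasing, compactly supported and log-concave product kernels qualify. The product Cauchy kernel does not.

*AMS Subject Classification:* Primary 62G08; secondary 60E15.

*Key words and phrases:* Kernel estimate; complete convergence; concentration inequality; kissing number; product kernel.

## 1. Introduction

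Consider an i.i.d. sample $(X_1,Y_1),\dots,(X_n,Y_n)$ distributed as $(X,Y)$, where $X\in R^d$ has law $\mu$ and $|Y|\le M$. Given a Borel kernel $K\ge0$, not identically zero, and a deterministic bandwidth $h=h_n>0$, put $K_h(x)=K(x/h)$. The kernel estimate of $m(x)=E(Y\mid X=x)$ is

$$m_n(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i(x)=\frac{K_h(x-X_i)}{\sum_{l=1}^nK_h(x-X_l)},$$

with $0/0=0$. Its error is $J_n=\int|m_n-m|\,d\mu$. We say that $J_n\to0$ *completely* if $P(J_n>\varepsilon)$ is summable for every $\varepsilon>0$, and *exponentially* if these probabilities decrease exponentially in $n$.

The kernel is *regular* if, for some ball $S_r$ about the origin, $K\ge B>0$ on $S_r$ and $\int\sup_{y\in x+S_r}K(y)\,dx<\infty$. Such a kernel is bounded and vanishes at infinity. For regular kernels, Devroye and Krzyżak (1989) proved that convergence in probability *for all distributions* is equivalent to exponential convergence *for all distributions*, and to

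$$h\to0,\qquad nh^d\to\infty. \tag{1}$$

The corresponding theorem for densities (Devroye (1983)) is stronger. There, consistency for one density forces (1), so the modes agree density by density. Devroye and Krzyżak observe in their Remark 3 that consistency for one distribution does not force (1) in regression. Indeed, when $X$ lies on a surface of dimension $d'\le d-2$, the usual bandwidth $n^{-1/(2+d')}$ violates (1). We ask whether the modes nevertheless agree distribution by distribution.

The known exponential inequalities do not decide this. Those of Devroye and Krzyżak (1989) and Györfi, Kohler, Krzyżak and Walk (2002, Chapter 23) compare the denominator of $m_n$ with its expectation. They hold under (1), from a distribution-dependent sample size onwards. Avelin and Viitasaari (2022) add a stabilizing term to the denominator and assume a logarithmic Sobolev inequality. What is needed is a regression version of Devroye's (1988) inequality for the density estimate, which is centered at the mean and holds for all $n$ and $h$.

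The closest result known to us is due to Maurer (2022). It concerns the mass farther than $h$ from the sample, which equals $J_n$ when $K$ is the window kernel and $Y\equiv1$. He controls its variance by a local packing number, up to a term of order $(\log n)/n$, and obtains tails of order $e^{-c\sqrt n}$ at fixed deviations. Packing numbers also underlie the cone lemma of Stone (1977) and the bounds of Aldaz (2018) for averages over balls.

Call $z_1,\dots,z_N\in R^d$, not necessarily distinct, a *star* if

$$\sum_{l\ne j}K(z_j-z_l)<K(z_j),\qquad j=1,\dots,N.$$

Thus at each $z_j$, one observation at the origin outweighs observations at all the other $z_l$ together. The *kissing number* $\gamma=\gamma(K)\in\{1,2,\dots,\infty\}$ is the supremum of the sizes of stars. Note that $\gamma(K_h)=\gamma(K)$.

**Theorem 1** (Equivalence). *For a continuous regular kernel $K$, the following are equivalent.*

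(A) *There is a $c>0$ such that for all $n,h,\varepsilon,M$ and all distributions with $|Y|\le M$,*
$$P(|J_n-EJ_n|>\varepsilon)\le2e^{-cn\varepsilon^2/M^2}.$$

(B) *For each distribution with bounded $Y$ and each sequence $h_n$, if $J_n\to0$ in probability, then $J_n\to0$ exponentially.*

(C) *For each distribution with bounded $Y$ and each sequence $h_n$, if $J_n\to0$ almost surely, then $J_n\to0$ completely.*

(D) $\gamma(K)<\infty$.

The sufficiency of (D) needs neither continuity nor regularity, and it has a sharp quantitative form.

**Theorem 2** (Concentration). *For every Borel kernel $K\ge0$ with $\gamma<\infty$, all $n,h,\varepsilon$, and all distributions with $|Y|\le M$,*

$$P(|J_n-EJ_n|>\varepsilon)\le2\exp\Big(-\frac{n\varepsilon^2}{(200M)^2\gamma}\Big). \tag{2}$$

*Moreover, there are absolute constants $c_1,c_2>0$ such that for every $d$, every regular kernel (with $\gamma$ finite or not), and all $n$ and $h$,*

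$$c_1M^2\min(1,\gamma/n)\le\sup\operatorname{Var}J_n\le c_2M^2\min(1,\gamma/n), \tag{3}$$

*where the supremum is over all distributions with $|Y|\le M$.*

Hence the worst-case variance either decreases like $1/n$ or stays bounded away from zero. Both cases occur in one familiar family.

**Theorem 3** (A threshold). *Let $d\ge2$ and $K(x)=\exp(-\sum_{i=1}^d|x_i|^p)$. If $p\ge1$, then* (A)–(D) *hold. If $0<p<1$, there are a distribution with $|Y|=1$ and bandwidths $h_n\to0$ for which $J_n\to0$ in probability but not almost surely. For another such distribution and sequence, $J_n\to0$ almost surely but not completely.*

**Remark 1** (Examples). The following facts are proved in the Appendix.

(a) If $K$ is a nonincreasing function of a norm, then $\gamma\le\tau\le3^d$, where $\tau$ is the largest number of unit vectors at mutual distances greater than $1$. For the closed window kernel and the Gaussian kernel, $\gamma=\tau$.

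(b) If $K/s\le K'\le K$ for an integer $s$, then $\gamma(K')\le4s\gamma(K)$. With (a), this covers the kernels of Greblicki, Krzyżak and Pawlak (1984).

(c) Regular kernels with compact support have $\gamma<\infty$.

(d) Products of positive, even, log-concave univariate kernels have $\gamma\le6^d$.

(e) Let $d\ge2$ and $K(x)=\prod_i k(x_i)$, with $k$ even and positive. If $k(t)\to0$ and $k(t+a)/k(t)\to1$ as $t\to\infty$ for every $a$, then $\gamma=\infty$. An example is the regular kernel $\prod_i(1+x_i^2)^{-1}$.

**Remark 2** (Relative stability). If $\gamma<\infty$, then (2) gives $J_n-EJ_n=O(\sqrt{(\log n)/n})$ almost surely, whatever the bandwidths. In particular, $J_n/EJ_n\to1$ almost surely whenever $\sqrt{n/\log n}\,EJ_n\to\infty$.

**Remark 3** (Scope). Theorem 1 characterizes the kernels for which all modes agree. We do not characterize those for which convergence in probability implies merely almost sure convergence. The bandwidths in our counterexamples are not monotone, and the numerical constants have not been optimized.

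## 2. Proof of the theorems

**Proof of (2).** By rescaling, take $M=h=1$. Write $Z=(Z_1,\dots,Z_n)$ for the data, $J(Z)$ for $J_n$, and $w_i(Z)=\int W_i\,d\mu$.

Let $\tilde m$ be the estimate obtained by deleting the observations with indices in a set $I$. Then
$$m_n=\sum_{i\in I}W_iY_i+\Big(1-\sum_{i\in I}W_i\Big)\tilde m,$$
also where a denominator vanishes. Hence $|m_n-\tilde m|\le2\sum_{i\in I}W_i$. Comparing two samples with their common part gives

$$|J(Z)-J(Z')|\le2\sum_{i=1}^n\big(w_i(Z)+w_i(Z')\big)1_{\{Z_i\ne Z_i'\}}. \tag{4}$$

A single $w_i$ can be close to $1$, so (4) does not give bounded differences of order $1/n$. Instead, Lemma 2 below provides a function $R\ge0$ with $Ee^{R(Z)}\le2$ such that, for every sample and every $\alpha\in[0,1]^n$,

$$\sum_i\alpha_iw_i\le44\sqrt{\gamma/n}\,\|\alpha\|_2+4R/n. \tag{5}$$

Suppose that the event $\{J_n-EJ_n>\varepsilon\}$ has probability $e^{-\kappa}>0$. Let $Z'$ have the law of $Z$ conditioned on this event. Its relative entropy with respect to the law of $Z$ is $\kappa$. Couple $Z$ and $Z'$ as in Lemma 3, and put
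$$\alpha_i=P(Z_i\ne Z_i'\mid Z),\qquad\alpha_i'=P(Z_i\ne Z_i'\mid Z').$$
Then $E\|\alpha\|_2+E\|\alpha'\|_2\le2\sqrt\kappa$. Jensen's inequality gives $ER(Z)\le\log2$ and $ER(Z')\le\kappa+\log2$. Take expectations in (4), and apply (5) to $(Z,\alpha)$ and to $(Z',\alpha')$:

$$\varepsilon\le|EJ(Z')-EJ(Z)|\le176\sqrt{\gamma\kappa/n}+8(\kappa+2\log2)/n.$$

Let $\kappa'=\max(\kappa,\log2)$. If $\kappa'\le n$, it follows that $\varepsilon\le200\sqrt{\gamma\kappa'/n}$. If $\kappa'>n$, the same bound holds because $\varepsilon\le2$.

Thus $t=n\varepsilon^2/(200^2\gamma)$ satisfies $t\le\kappa'$. When $t\le\log2$, (2) is trivial. Otherwise $\kappa\ge t$, so the upper tail is at most $e^{-t}$. The same argument applies to the lower tail. □

**Proof of (3).** The upper bound follows from (2) and $0\le J_n\le2M$. For the lower bound, take $M=h=1$ and $N=\min(\gamma,n)$.

If $X=0$ and $Y$ is uniform on $\{-1,0,1\}$, then $J_n=|\sum_i Y_i|/n$. Here $n\operatorname{Var}J_n$ is positive for every $n$ and tends to $\frac23(1-2/\pi)$. This settles the case $N<288$.

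Let $N\ge288$, and take a star $z_1,\dots,z_N$. None of its points is zero, since $z_l=0$ would violate the defining inequality at any $j\ne l$. Put $z_0=0$ and $G=\lceil2n/(N+1)\rceil$. Choose $v_1,\dots,v_G$ so far apart that the clusters $v_a+\{z_0,\dots,z_N\}$ are disjoint, and that
$$K(x-x')\le\min_{j\ge1}K(z_j)/n$$
whenever $x$ and $x'$ lie in different clusters.

Let $X=v_a+z_j$, with the index $(a,j)$ uniformly distributed. Each index has probability $\theta$, where $1/4\le n\theta\le1/2$. Call the $v_a$ *centers* and the other points *leaves*. Let $Y=0$ at the leaves, and let $Y$ be a fair $\{0,1\}$ variable at the centers.

Changing $Y_1$ from $0$ to $1$ increases $J_n$ by at least
$$\Delta=\int_{\rm leaves}W_1\,d\mu-\int_{\rm centers}W_1\,d\mu .$$
Let $H$ be the event that $X_1$ is a center, so that $P(H)=1/(N+1)$. By symmetry, the second integral has mean at most $P(H)/n$. Its mean given $H$ is therefore at most $1/n$.

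Now condition on $X_1=v_a$, and fix a leaf $x=v_a+z_j$. With probability at least $1/2$, no observation has index $(a,j)$. The observations with other indices contribute at most $n\theta+n\theta+1\le2$ to the mean of $\sum_{i\ge2}K(x-X_i)/K(z_j)$. The three terms come from $v_a$, from the other leaves of its cluster, and from the other clusters. By Markov's inequality, $W_1(x)\ge1/9$ with probability at least $1/4$. Hence
$$E(\Delta\mid H)\ge\frac{N\theta}{36}-\frac1n\ge\frac N{288n}.$$
The centered variables $E(J_n\mid Z_i)-EJ_n$ are mutually orthogonal projections of $J_n-EJ_n$, so
$$\operatorname{Var}J_n\ge n\operatorname{Var}E(J_n\mid Z_1)\ge\frac n4P(H)\big(E(\Delta\mid H)\big)^2\ge\frac N{8\cdot288^2\,n}.\qquad\square$$

**Proof of Theorem 1.** By (2), (D) implies (A). Since $J_n$ is bounded, convergence in probability gives $EJ_n\to0$, so (A) implies (B). Statement (B) contains (C).

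Suppose that $\gamma=\infty$. Draw $N$ points without replacement from a star of size $N'$. The sum of $K(z_j-z_l)/K(z_j)$ over the ordered pairs drawn has mean at most $N(N-1)/(N'-1)$. Letting $N'\to\infty$, we find, for all $N\ge2$ and $\eta>0$, points $z_1,\dots,z_N$ with $K(z_j-z_l)<\eta K(z_j)$ for all $j\ne l$. By Lemma 4(i), with $y_1=0$, statement (C) fails. □

**Proof of Theorem 3.** The kernel is continuous and regular. For $p\ge1$, use Remark 1(d). For $p<1$, Remark 1(e) gives $\gamma=\infty$, and the preceding proof gives the second example.

For the first example we check the hypothesis of Lemma 4(ii). Put $\Phi=-\log K$, and take the star $z_1,\dots,z_N$ constructed in the Appendix, whose points have positive first coordinates. Let $y_t=(t\delta,0,\dots,0)$, with $T\delta>0$ smaller than all these coordinates. Then, for $l\ne j$,
$$\Phi(z_j-z_l)>\Phi(z_j)>\Phi(z_j-y_1)>\dots>\Phi(z_j-y_T).$$
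Multiplying all the points by $\lambda$ multiplies each gap by $\lambda^p$. So (10) below holds for $\lambda$ large enough. □

## 3. A packing lemma

A star has one center. The next lemma shows that $s$ centers acting together can dominate only $O(\gamma s)$ points. The proof is a weighted form of the probabilistic deletion method.

**Lemma 1.** *Let $g(x)=\sum_{i=1}^sK(x-y_i)$, where $y_1,\dots,y_s\in R^d$. If $x_1,\dots,x_N$ satisfy $g(x_j)>0$ and*
$$\sum_{j=1}^N\sum_{l\ne j}\frac{K(x_j-x_l)}{g(x_j)}\le N,$$
*then $N\le4\gamma s$.*

**Proof.** Independently for each index $j$, give it color $i$ with probability $K(x_j-y_i)/(2g(x_j))$, and leave it uncolored with probability $1/2$. If $j$ has color $i$, put
$$\rho_j=\sum_{l\ne j:\ l\text{ has color }i}\frac{K(x_j-x_l)}{K(x_j-y_i)}.$$
If $j$ is uncolored, put $\rho_j=0$. The factor $K(x_j-y_i)$ cancels in the expectation:
$$E\rho_j\le\frac1{2g(x_j)}\sum_{l\ne j}K(x_j-x_l)\sum_{i=1}^sP(l\text{ has color }i)=\frac14\sum_{l\ne j}\frac{K(x_j-x_l)}{g(x_j)}.$$
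The expected number of colored indices with $\rho_j<1$ is thus at least $N/2-N/4$. For those of color $i$, the points $x_j-y_i$ form a star. So there are never more than $\gamma s$ such indices. □

## 4. Two technical lemmas

**Lemma 2.** *Let $\gamma<\infty$ and $h=1$. For every $\mu$ and $n$ there is a measurable function $R=R(X_1,\dots,X_n)\ge0$, with $Ee^R\le2$, such that* (5) *holds for all sample values and all $\alpha\in[0,1]^n$.*

**Proof.** We first bound $w(I)=\sum_{i\in I}w_i$. If $w(I)$ is large, a few test points will determine a set of large measure that the other observations nearly avoid. This use of a small witness set is in the spirit of Kleitman and Winston (1982).

Fix $I$ of size $s\ge1$ with $q=8\gamma s\le n$. Put
$$g(x)=\sum_{i\in I}K(x-X_i),\qquad f(x)=\sum_{l\notin I}K(x-X_l),\qquad V=\{g>0\}.$$
For $\xi\in V^{q-1}$, let
$$A_\xi=\Big\{x:\ \sum_{j=1}^{q-1}\frac{K(\xi_j-x)}{g(\xi_j)}>1\Big\}.$$
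Given any $x_1,\dots,x_q\in V$, consider the indices $l$ with $\sum_{j\ne l}K(x_j-x_l)/g(x_j)\le1$. The corresponding points satisfy the hypothesis of Lemma 1, so there are at most $q/2$ of them. Taking the $x_j$ i.i.d. and using symmetry, we obtain, for every probability measure $\nu$ on $V$,

$$\int\nu(A_\xi)\,\nu^{q-1}(d\xi)\ge\tfrac12. \tag{6}$$

Let $N_\xi$ be the number of $l\notin I$ with $X_l\in A_\xi$, and define
$$\Xi_I=\int_{V^{q-1}}\exp\Big(\frac n2\mu(A_\xi)-N_\xi\Big)\,\mu^{q-1}(d\xi).$$
Given $(X_i)_{i\in I}$, the variable $N_\xi$ is binomial with parameters $n-s$ and $\mu(A_\xi)$. Since $s\le n/8$, we have $(1-e^{-1})(n-s)\ge n/2$. Therefore $E\Xi_I\le1$.

For $\lambda\ge0$, let $U_\lambda=\{x\in V:f(x)\le\lambda g(x)\}$ and $u_\lambda=\mu(U_\lambda)$. If $\xi\in U_\lambda^{q-1}$, then
$$N_\xi\le\sum_{l\notin I}\sum_j\frac{K(\xi_j-X_l)}{g(\xi_j)}=\sum_j\frac{f(\xi_j)}{g(\xi_j)}\le q\lambda .$$
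Suppose that $u_\lambda>0$, and restrict the integral defining $\Xi_I$ to $U_\lambda^{q-1}$. Jensen's inequality and (6), with $\nu=\mu(\cdot\mid U_\lambda)$, give
$$\Xi_I\ge u_\lambda^{\,q}\exp(nu_\lambda/4-q\lambda).$$
Write $\ell=\log(en/q)\ge1$. We obtain

$$nu_\lambda\le4q\lambda+4q\ell+4\log^+\Xi_I \tag{7}$$

when $u_\lambda\ge q/n$, and (7) is trivial otherwise. Next,
$$w(I)=\int_V\frac g{g+f}\,d\mu=\int_0^\infty\frac{u_\lambda}{(1+\lambda)^2}\,d\lambda .$$
Use (7) for $\lambda\le n/q$, and $u_\lambda\le1$ for larger $\lambda$. As $\log(1+n/q)\le\ell$, this yields

$$nw(I)\le9q\ell+4\log^+\Xi_I. \tag{8}$$

To treat all $I$ at once, define
$$R=\log\Big(1+\sum_{1\le|I|\le n/(8\gamma)}2^{-|I|}\binom n{|I|}^{-1}\Xi_I\Big).$$
Then $Ee^R\le2$. Since $1+\log(16\gamma)\le4\gamma$,
$$\log^+\Xi_I\le R+s\log(2en/s)=R+s\big(\ell+\log(16\gamma)\big)\le R+q\ell/2.$$
Put $b=8\gamma/n$ and $\psi(t)=\int_0^t\log^+(1/v)\,dv$. Thus $\psi(t)=t\log(e/t)$ for $t\le1$, and $\psi(t)=1$ for $t\ge1$. By (8),

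$$w(I)\le11\,\psi(b|I|)+4R/n. \tag{9}$$

This holds for every $I$, being trivial when $I$ is empty or $b|I|>1$.

Finally, let $\alpha_{(1)}\ge\dots\ge\alpha_{(n)}$ be the ordered coordinates of $\alpha$. By (9),
$$\sum_i\alpha_iw_i=\int_0^1w(\{i:\alpha_i>t\})\,dt\le11\sum_{k=1}^n\alpha_{(k)}\big(\psi(bk)-\psi(bk-b)\big)+\frac{4R}n.$$
The squared increments of $\psi$ sum to at most $b\int_0^1\log^2v\,dv=16\gamma/n$. The Cauchy–Schwarz inequality now gives (5). □

The second lemma is Marton's (1996) coupling inequality; see also Boucheron, Lugosi and Massart (2013, Chapter 8). We recall the argument for the form used here.

**Lemma 3.** *Let $Z=(Z_1,\dots,Z_n)$ be i.i.d., and let the law of $Z'$ have finite relative entropy $\kappa$ with respect to that of $Z$. There is a coupling with*
$$E\sum_iP(Z_i\ne Z_i'\mid Z)^2+E\sum_iP(Z_i\ne Z_i'\mid Z')^2\le2\kappa .$$

**Proof.** Let $f_i$ be the conditional density of $Z_i'$ given $Z_1',\dots,Z_{i-1}'$, with respect to the law $P_1$ of $Z_1$. Given the earlier pairs, couple $Z_i$ and $Z_i'$ maximally.

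Given the earlier pairs and $Z_i$, a mismatch has probability $(1-f_i(Z_i))_+$. Given the earlier pairs and $Z_i'$, it has probability $(1-1/f_i(Z_i'))_+$. These probabilities do not change under further conditioning on the later coordinates of $Z$ and of $Z'$, respectively. By Jensen's inequality, the left side is at most
$$\sum_iE\int\big[(1-f_i)_+^2+f_i(1-1/f_i)_+^2\big]\,dP_1\le2\sum_iE\int(f_i\log f_i-f_i+1)\,dP_1=2\kappa .$$
The inequality follows from Taylor's formula at $1$, and the equality is the chain rule. □

## 5. A lemma that separates the modes

**Lemma 4.** *Let $K$ be continuous and regular. Say that $K$ has property $(\mathrm P_T)$ if, for all $N\ge2$ and $\eta>0$, there are points $y_1,\dots,y_T,z_1,\dots,z_N$ with*

$$K(z_j-z_l)<\eta K(z_j-y_t)\quad(l\ne j),\qquad K(z_j-y_{t'})<\eta K(z_j-y_t)\quad(t'<t) \tag{10}$$

*for all $j$ and $t$. Let $Y$ be a fair random sign, independent of $X$.*

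(i) *If $(\mathrm P_1)$ holds, there are $\mu$ and $h_n\to0$ such that $J_n\to0$ almost surely but not completely.*

(ii) *If $(\mathrm P_T)$ holds for every $T$, there are $\mu$ and $h_n\to0$ such that $J_n\to0$ in probability, while $\limsup J_n\ge1/4$ almost surely.*

**Proof.** We place light atoms in the gaps of a Cantor set. Hierarchies of this kind are familiar from counterexamples to the differentiation of measures in metric spaces (Preiss (1983)). Note that the points in (10) are all distinct once $\eta<K(0)/\sup K$.

*The construction.* Stage $k$ starts with $G$ disjoint closed balls of a common radius $\delta$, called $k$-balls. They contain none of the atoms placed so far. Stage 1 starts with the unit ball. Put $\epsilon=2^{-k-2}$, and make the following choices in order, suppressing the index $k$.

1. Choose an integer $L\ge6G/\epsilon$ with $G\,P(\sup_{l\ge L}|Y_1+\dots+Y_l|/l>\epsilon)\le\epsilon$. Put $\beta=2^{-6LG}$.
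2. In case (i), take $T=1$. In case (ii), take $T$ with $(1-\beta)^{T/2}\le\epsilon$.
3. Choose integers $1/\beta\le n_1<\dots<n_T$ so that the *blocks* $[n_t,2n_t]$ are disjoint and lie beyond all earlier blocks. Let them grow so fast that the numbers $\theta_t=2LG/n_t$ satisfy $\sum_t\theta_t\le\epsilon$ and $2n_t\sum_{t'>t}\theta_{t'}\le\epsilon/2$.
4. Choose points satisfying (10), with $N\ge2n_T/\epsilon$ and $\eta<\min(\epsilon/(2n_T),\,K(0)/\sup K)$.
5. Choose $a\in(0,1/k)$ so small that all $az_j$ and $ay_t$ have norm at most $\delta/2$, and that $K_a(v)<\frac\eta2\min_{j,t}K(z_j-y_t)$ for $\|v\|\ge\delta/4$.

For each center $c$ of a $k$-ball and each $t$, place an atom of mass $2L/n_t$ at $c+ay_t$. The $(k+1)$-balls are centered at the points $c+az_j$. Their common radius is at most $\delta/4$, and so small that they are disjoint and miss these atoms.

By continuity, the radius can also be taken so small that, for every $x$ in the $(k+1)$-ball about $c+az_j$ and every $t$,

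$$K_a(x-x')<\eta K_a(x-c-ay_t) \tag{11}$$

in each of three cases: $x'$ lies in the $(k+1)$-ball about $c+az_l$ with $l\ne j$; $x'=c+ay_{t'}$ with $t'<t$; or $x'$ lies outside the $k$-ball about $c$. The first two cases use (10), and the third uses choice 5.

Let $\nu$ be the probability measure that, for every $k$, is carried by the $k$-balls and gives them equal mass. The atoms have total mass $1-\pi\le1/4$. Let $\mu$ be the sum of the atoms and $\pi\nu$. Put $h_n=a$ on the blocks of stage $k$, and $h_n=n^{-1/(2d)}$ outside all blocks. Then $h_n\to0$ and $m=0$.

*Two reductions.* Along the integers outside the blocks, $J_n\to0$ almost surely. This follows from the theorem of Devroye and Krzyżak (1989) quoted in Section 1, since $n^{-1/(2d)}$ satisfies (1).

Next, let $x$ be an atom. For every $\rho>0$,
$$\frac1n\sum_{i:X_i\ne x}K_h(x-X_i)\le\frac{\sup K}n\,\#\{i:0<\|X_i-x\|\le\rho\}+\sup_{\|v\|>\rho/h}K(v).$$
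Letting $n\to\infty$ and then $\rho\to0$ shows that the left side tends to zero almost surely. The strong law for the observations at $x$ then gives $m_n(x)\to0$. By dominated convergence, the contribution of the atoms to $J_n$ tends to zero almost surely. It remains to study $\int|m_n|\,d\nu$ on the blocks.

*One block.* Fix $k$ and $t$. Let $F_t$ be the event that

- none of the first $2n_t$ observations falls on a stage-$k$ atom $c+ay_{t'}$ with $t'>t$, and
- each of the $G$ atoms $c+ay_t$ receives at least $L$ of the first $n_t$ observations and at most $6L$ of the first $2n_t$.

By choice 3 and Chebyshev's inequality, $P(F_t^c)\le\epsilon/2+3G/L\le\epsilon$.

Assume $F_t$, and let $n\in[n_t,2n_t]$. Let $\bar Y_{c,n}$ be the mean response among those of the first $n$ observations that fall at $c+ay_t$. The $(k+1)$-balls containing an observation have total $\nu$-measure at most $n/N\le\epsilon$.

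Let $x$ lie in one of the other $(k+1)$-balls, inside the $k$-ball about $c$. Then (11) applies to every observation not at $c+ay_t$. The total weight of these observations at $x$ is at most $n\eta\le\epsilon$, so

$$|m_n(x)-\bar Y_{c,n}|\le2\epsilon. \tag{12}$$

The responses are independent of the $X_i$. Choice 1 and (12) therefore give

$$P\Big(\max_{n_t\le n\le2n_t}\int|m_n|\,d\nu>4\epsilon\Big)\le2\epsilon. \tag{13}$$

Let $F_t'$ be the event that, among the first $2n_t$ observations, all responses at the $G$ atoms $c+ay_t$ equal $+1$. Given the $X_i$, the events $F_1',\dots,F_T'$ are independent, and $F_t'$ has conditional probability at least $\beta$ on $F_t$. On $F_t\cap F_t'$, (12) shows that throughout the block

$$J_n\ge\tfrac34(1-\epsilon)(1-2\epsilon)>\tfrac14. \tag{14}$$

*Case* (i). Each stage has one block, so (13) and the Borel–Cantelli lemma give $J_n\to0$ almost surely. By (14), each block contributes at least $n_1(1-\epsilon)\beta\ge7/8$ to $\sum_nP(J_n>1/4)$. This series diverges.

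*Case* (ii). By (13), $J_n\to0$ in probability. By Markov's inequality, at least half of $F_1,\dots,F_T$ occur with probability at least $1-2\epsilon$. By choice 2, some $F_t\cap F_t'$ therefore occurs with probability at least $1-3\epsilon$. Almost surely this happens at all but finitely many stages, and (14) completes the proof. □

## 6. Appendix: Proof of Remark 1

(a) Two points of a star satisfy $K(z_j-z_l)<\min(K(z_j),K(z_l))$, and hence

$$\|z_j-z_l\|>\max(\|z_j\|,\|z_l\|). \tag{15}$$

In particular, they are nonzero. Put $e_j=z_j/\|z_j\|$. If $\|z_j\|\le\|z_l\|$, then
$$\|z_j-z_l\|\le\|z_j\|\,\|e_j-e_l\|+\|z_l\|-\|z_j\|,$$
so (15) forces $\|e_j-e_l\|>1$. Thus $\gamma\le\tau$, and comparing volumes gives $\tau\le3^d$. Conversely, unit vectors at mutual distances greater than $1$ form a star for the closed window kernel. After multiplication by a large constant, they form a star for $\exp(-\|x\|^2)$.

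(b) A star for $K'$ satisfies $\sum_{l\ne j}K(z_j-z_l)<sK(z_j)$. Apply Lemma 1 with $y_1=\dots=y_s=0$.

(c) A star lies in the support of $K$. Cover the support by finitely many sets of diameter less than $r$. If one of them contains $k$ points of the star, then $(k-1)B<\sup K$.

(d) Up to a constant factor, $K(x)=\exp(-\sum_i\phi_i(x_i))$, with $\phi_i$ even and convex and $\phi_i(0)=0$. For $u$ and $v$ of the same sign, superadditivity gives $\phi_i(u-v)\le|\phi_i(u)-\phi_i(v)|$. So, for the points of a star that lie in one closed orthant, the images under $x\mapsto(\phi_1(x_1),\dots,\phi_d(x_d))$ satisfy (15) in the $\ell_1$ norm. By the proof of (a), each of the $2^d$ orthants contains at most $3^d$ points.

(e) Given $N$, choose $0<t_1<\dots<t_N$ successively so that
$$k(t_l-t_j)\le2k(t_l),\qquad k(t_l)<\frac{k(t_j)}{4N}\qquad(j<l).$$
Put $z_j=(t_j,t_{N+1-j},0,\dots,0)$. For $j<l$,
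$$K(z_j-z_l)\le4k(t_l)\,k(t_{N+1-j})\,k(0)^{d-2}<\frac1N\min\big(K(z_j),K(z_l)\big).$$
Since $K$ is even, $z_1,\dots,z_N$ is a star. □
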